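\documentclass[pre]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1][Proof]{\par\noindent\emph{#1.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cp}{\mathrm{Cap}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\sfq}{\mathsf{q}}
\DeclareMathOperator{\ath}{atanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Critical Noise Levels from the Weight Enumerator: Beyond Typical Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the weight enumerator of a code guarantees reliable maximum
likelihood decoding at higher noise levels than the typical pairs method
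certifies. The results concern all sequences of binary codes, linear or not,
with positive rate and linear minimum distance. On every binary-input symmetric
memoryless channel, a noise level at which the enumerator just touches the
typical pairs exponent is never critical, unless it is Shannon's limit. For the
binary symmetric channel we give an explicit improved criterion. In linearized
form it multiplies the required gap to capacity by $(1+(1-2p)^2)/2$, and no
smaller factor is valid for all such codes. We then consider all codes with a
fixed relative distance whose rate equals, and whose enumerator does not exceed,
that of the regular Gallager ensemble with $K$ bits per check. On the Gaussian
channel we find the best possible guarantee for this class, to leading order as
$K\to\infty$. It is one half of the gap required by typical pairs, and Gallager
codes attain it. On the binary symmetric channel we only locate the
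corresponding factor between $1/2$ and $2/3$.
\end{abstract}

\maketitle

\section{Introduction}

Shannon's theorem~\cite{shannon} gives the highest noise level at which any code
of a given rate can be decoded. A structured code usually fails earlier, even
under optimal decoding, and its critical noise level is hard to calculate. Since
the work of Gallager~\cite{gallager}, the standard approach in information
theory (IT) has been to bound this level using one statistic of the code, its
weight enumerator. Many such bounds are
available~\cite{poltyrev,SF,divsalar,MB,TSS}; they are reviewed in~\cite{SS}.
The typical pairs method~\cite{mackay,aji,jin} fixes the statistics of the noise
and asks when the expected number of competing codewords becomes exponentially
large. We know of no earlier bound based on the enumerator exponent alone that
goes beyond this point.

Statistical physics (SP) gives higher values. Van Mourik, Saad and
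Kabashima~\cite{MSK} replaced the weight enumerator by a quenched magnetization
enumerator and evaluated it with the replica method (see also~\cite{KNM}). For
the rate $1/2$ Gallager code with six bits per check they found the critical
flip probability $0.0998$, where typical pairs give $0.0915$ and Shannon's limit
is $0.110$. In each of their four examples the SP value lies roughly halfway
between the other two. Replica predictions have since been made rigorous for
several sparse graph ensembles~\cite{montanari,GMU}, by arguments that use the
random graph. Another recent line of work takes the performance of a linear code
on the erasure channel as its input~\cite{HSS,KH,HKMU}. These results leave open
a question raised by the comparison in~\cite{MSK}. Is the IT value too low
because the weight enumerator contains too little information, or because the
known bounds do not extract it?

Here we show that the bounds do not extract it, and that on the Gaussian
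channel, for Gallager-type enumerators of large degree, this accounts for the
whole discrepancy to leading order. The mechanism is simple. If the rate is
below capacity, the received symbols can be partly predicted from one another.
The typical pairs calculation assumes that, given two confusable codewords, the
received symbols are independent. These two properties are incompatible, and
reconciling them costs entropy. A code can therefore fail only if it has
exponentially more close pairs than the typical pairs calculation asks for.

The tools have known origins. We use two replicas at Nishimori's
temperature~\cite{nishimori}, conditioning on past outputs as in~\cite{WZ}, a
change of measure of the kind used for strong converses~\cite{TW}, and de
Bruijn's identity~\cite{BGL}. A related factor of two follows from a convexity
theorem of Chen~\cite{chen}: if $f$ is a log-convex probability density with
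respect to a Gaussian measure, then $\ln\E f^2\geq2\,\E f\ln f$. That inequality
does not locate critical noise levels, since near them the second moment is
dominated by the transmitted word itself.

Section~\ref{sec:frame} fixes the notation and recalls the typical pairs
criterion. Section~\ref{sec:replica} improves it for all symmetric channels, and
section~\ref{sec:bsc} gives a sharper form for the binary symmetric channel. The
factor of two is derived in section~\ref{sec:steep} and applied to Gallager-type
enumerators in section~\ref{sec:results}. Open points are listed in the
conclusions.

\section{Codes, channels and enumerators}
\label{sec:frame}

All logarithms are natural. We consider sequences of codes
$\cX\subset\{-1,1\}^M$ with $M\to\infty$. A sequence is \emph{good} if
$M^{-1}\ln|\cX|\to R>0$ and the minimum distance is at least $\delta M$ for some
fixed $\delta>0$. Let $|\cX|A_j$ be the number of ordered pairs of codewords at
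Hamming distance $j$. For a linear code, $A_j$ is the number of words of weight
$j$. The \emph{weight enumerator} of the sequence is
\begin{equation}
\cW(w)=\lim_{\epsilon\downarrow0}\ \limsup_{M\to\infty}\ \frac1M
\ln\sum_{j\geq1,\ |j/M-w|\leq\epsilon}A_j ,\qquad 0\leq w\leq1 .
\end{equation}
It is upper semicontinuous, its maximum is $R$, and it equals $-\infty$ for
$w<\delta$.

A uniformly chosen codeword $X$ is sent through a binary-input symmetric
memoryless channel, and $Y$ is received. We write $P_e$ for the block error
probability of maximum likelihood (MAP) decoding. One use of the channel has the
form
\begin{equation}
V(dy|x)=(1+x\,\tau(y))\,\nu(dy),
\end{equation}
where $\nu$ is an even probability law on the real line and $\tau$ is odd, with
$|\tau|\leq1$. Put
\begin{equation}
c(u)=\frac{1+u}2\ln(1+u)+\frac{1-u}2\ln(1-u)
=\sum_{k\geq1}\frac{u^{2k}}{2k(2k-1)}
=\sup_\theta\,[\theta u-\ln\cosh\theta].
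\label{c}
\end{equation}
The capacity and two further channel parameters are
\begin{equation}
\Cp=\int c(\tau)\,d\nu,\qquad \lambda=\int\tau^2d\nu,\qquad
\vartheta=\int|\tau|\,d\nu .
\end{equation}
We assume $0<\lambda<1$, and call $\Cp-R$ the \emph{gap}. For the binary
symmetric channel (BSC) with flip probability $p<1/2$ we write $\rho=1-2p$, so
that $y=\pm1$, $\tau(y)=\rho y$, $\Cp=c(\rho)$ and $\lambda=\rho^2$. For the
Gaussian channel with noise variance $v$ one has $\tau(y)=\tanh(y/v)$.

Relative entropy is denoted by $D$. Conditional relative entropies are averaged
over the conditioning variables, and in them $V$ stands for $V(\cdot|x)$. The
relative entropy between two $\pm1$ variables with means $q$ and $z$ is written
$d(q\|z)$; it is at least $(q-z)^2/2$. For two spins we put $\bar x=(x+x')/2$.

The \emph{typical pairs exponent} is
\begin{equation}
\cK(w)=\inf I(x';y|x),
\label{K}
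\end{equation}
where the infimum is over triples with $\Pr(x\neq x')=w$ in which both $(x,y)$
and $(x',y)$ consist of a uniform input and its channel output. It is $+\infty$
if there is no such triple. For the BSC,
$\cK(w)=(1-w)\,c(\rho/(1-w))-c(\rho)$ when $w\leq2p$. The typical pairs
criterion~\cite{aji,jin} states that $P_e\to0$ if
\begin{equation}
\cW(w)<\cK(w)\qquad\text{for all }w\in[\delta,1].
\label{TP}
\end{equation}

Near capacity it is convenient to replace $\cK$ by a tangent. Define
\begin{equation}
Q(dy|x,x')=\frac{(1+x\tau(y))(1+x'\tau(y))}{1+\lambda xx'}\,\nu(dy),\qquad
\ell_\lambda(w)=(1-w)\ln(1+\lambda)+w\ln(1-\lambda).
\label{Q}
\end{equation}
Every triple in (\ref{K}) satisfies
$I(x';y|x)=D(P_{y|x,x'}\|Q)+\Cp-\ell_\lambda(w)$. Hence
$\cK(w)\geq\Cp-\ell_\lambda(w)$. Equality holds at $w_\lambda=(1-\lambda)/2$,
where the law $\frac14(1+\lambda xx')Q(dy|x,x')$ is admissible. Let
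$\Delta(w)=\cW(w)-R+c(1-2w)$ be the excess of $\cW$ over the enumerator of a
random code, and set
\begin{equation}
\Phi(\lambda)=\max_w\,[\cW(w)-R+\ell_\lambda(w)]
=\max_w\,[\Delta(w)-d(1-2w\|\lambda)].
\label{Phi}
\end{equation}
This is a continuous function of $\lambda\in(0,1)$. We have shown that
\begin{equation}
\Cp-R>\Phi(\lambda)\quad\Longrightarrow\quad(\ref{TP})\quad\Longrightarrow\quad
\Cp-R>\Delta(w_\lambda).
\label{lin}
\end{equation}
We call the first condition the \emph{linearized criterion}. It already contains
the Shulman--Feder criterion $\Cp-R>\max_w\Delta(w)$~\cite{SF}.

\section{The two-replica approach}
\label{sec:replica}

Let $X'$ be drawn from the posterior distribution given $Y$, independently of
$X$. The law of $(X,X',Y)$ is symmetric in the two replicas. Since $X'$ is the
output of a randomized decoder, $\Pr(X\neq X')\geq P_e$. The first lemma reduces
a decoding failure to a statement about one site. Part (c) is the constraint
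that the typical pairs calculation omits.

\begin{lemma}
\label{lem:site}
Suppose that $P_e$ does not decay exponentially for a good sequence. Then there
are $w\in[\delta,1]$ and, for $M$ in a subsequence, random variables
$(x,x',y,U)$ with the following properties. Their law is symmetric in $x$ and
$x'$, the law of $(x,x',y)$ is invariant under a common change of sign, and
$\Pr(x\neq x')\to w$. Moreover, with $m=\E[x|U]$,
\begin{itemize}
\item[(a)] $D(P_{y|x,U}\|V)\to0$;
\item[(b)] $\limsup D(P_{y|x,x',U}\|V)\leq\cW(w)$;
\item[(c)] $\liminf\E\int c(m\tau)\,d\nu\geq\Cp-R$.
\end{itemize}
\end{lemma}

\begin{pf}
Along a subsequence $P_e\geq e^{-o(M)}$. So there is $j\geq\delta M$ such that
the replicas are at distance $j$ with probability $e^{-\zeta}$, where
$\zeta=o(M)$. We may assume $j/M\to w$. Let $\tilde P$ be the law of $(X,X',Y)$
conditioned on this event. All entropies in this proof refer to $\tilde P$. Its
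relative entropy with respect to the original law is $\zeta$, and passing to the
marginal of $(X,Y)$ gives
\begin{equation}
[\ln|\cX|-H(X)]+D(\tilde P_{Y|X}\|V^{\otimes M})\leq\zeta .
\label{zeta}
\end{equation}
The pair $(X,X')$ takes at most $|\cX|A_j$ values, and
\[
H(X'|X)\geq I(X';Y|X)=D(\tilde P_{Y|X,X'}\|V^{\otimes M})
-D(\tilde P_{Y|X}\|V^{\otimes M}).
\]
Together with (\ref{zeta}) this yields
\begin{equation}
D(\tilde P_{Y|X,X'}\|V^{\otimes M})\leq\ln A_j+\zeta .
\label{count}
\end{equation}
Choose a site $i$ and a sign $\sigma$ uniformly and independently. Put
$(x,x',y)=\sigma(X_i,X_i',Y_i)$ and $U=(i,\sigma,Y_1,\dots,Y_{i-1})$. The stated
symmetries hold. Expand the relative entropies in (\ref{zeta}) and (\ref{count})
by the chain rule, and use convexity to drop the conditioning on the inputs at
other sites. This gives (a) and (b).

The chain rule also gives $\ln|\cX|\geq I(X;Y)\geq M\,I(x;y|U)$. By (a) and
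Pinsker's inequality, the law of $(x,y,U)$ is within $o(1)$ in total variation
of the law in which $y$ is generated from $x$ by $V$. The conditional entropy of
a binary variable is uniformly continuous in total variation, whatever the
conditioning alphabet~\cite{AF}. An input of mean $m$ has mutual information
$\Cp-\int c(m\tau)d\nu$ through $V$. Therefore
$I(x;y|U)=\Cp-\E\int c(m\tau)d\nu+o(1)$, and (c) follows.
\end{pf}

\begin{theorem}
\label{thm:general}
Consider a good sequence on a binary-input symmetric memoryless channel with
$R<\Cp$. Then $P_e$ decays exponentially if
\begin{equation}
\cW(w)<\cK(w)+\frac{\vartheta^2w^2}2\Big(1-\frac R{\Cp}\Big)
\qquad\text{for all }w\in[\delta,1].
\label{general}
\end{equation}
\end{theorem}

\begin{pf}
Replacing the output by the sufficient statistic $\tau(y)$ changes neither $P_e$
nor $\cK$, so let $y=\tau(y)\in[-1,1]$. Suppose that the conclusion fails, and
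apply Lemma~\ref{lem:site}. We have
\begin{equation}
D(P_{y|x,x',U}\|V)=D(P_{y|x,x'}\|V)+I(y;U|x,x').
\label{split}
\end{equation}
By (a), every weak limit of the law of $(x,x',y)$ is admissible in (\ref{K}).
Relative entropy is lower semicontinuous, so the lower limit of the first term
is at least $\cK(w)$.

Let $s=\sgn y$. The two symmetries give $\E[s|x,x']=b\bar x$ for some
$|b|\leq1$. By (a), $\E[\bar xs]=\E[xs]\to\vartheta$, while $\E\bar x^2\to1-w$.
Thus $w<1$ and $b\to\vartheta/(1-w)$. Again by (a), $\E[s|U]-\vartheta m\to0$ in
mean square. Pinsker's and Jensen's inequalities now give
\[
I(y;U|x,x')\geq\tfrac12\,\E\big(\E[s|x,x',U]-b\bar x\big)^2
\geq\tfrac12\,\E\big(\E[s|U]-bm\big)^2
\geq\tfrac12\,\vartheta^2w^2\,\E m^2-o(1).
\]
The series (\ref{c}) shows that $c(m\tau)\leq m^2c(\tau)$, so (c) implies
$\liminf\E m^2\geq1-R/\Cp$. Then (b) and (\ref{split}) contradict
(\ref{general}).
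\end{pf}

The IT estimate of the critical noise level is the level at which $\cW$ touches
$\cK$. It can be exact only at Shannon's limit.

\begin{corollary}
\label{cor:never}
Suppose that a good sequence satisfies $\cW\leq\cK$ on a channel with $R<\Cp$.
Then $P_e$ decays exponentially on that channel, and on every symmetric channel
whose law of $\tau$ is sufficiently close to it in the weak topology. The
neighbourhood depends on the code only through $\cW$ and $R$.
\end{corollary}

\begin{pf}
Condition (\ref{general}) holds on the given channel. The parameters $\Cp$ and
$\vartheta$ are weakly continuous. By the compactness argument used above, $\cK$
is jointly lower semicontinuous in $w$ and the channel. Since $\cW$ is upper
semicontinuous and $[\delta,1]$ is compact, (\ref{general}) persists in a
neighbourhood.
\end{pf}

The exceptional case does occur, for instance for random linear codes. The
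saturation of Shannon's limit by MacKay--Neal codes, discussed in~\cite{MSK},
has recently been proved for certain small degrees~\cite{kasai}.

\section{The binary symmetric channel}
\label{sec:bsc}

For the BSC the one-site problem can be treated much more accurately. For
$0\leq\eta<1$ put
\begin{equation}
\beta_\eta=\ath\rho+\ath\eta,\qquad
L_\eta(w)=\rho\beta_\eta-c(\rho)-(1-w)\ln\cosh\beta_\eta,\qquad
\kappa_\eta=\frac{1-\rho^2}{1+\rho\eta}\,
\min\Big\{1,\frac{c(\eta)}{c(\rho)}\Big\}.
\end{equation}
By (\ref{c}), $\cK(w)=\sup_\eta L_\eta(w)$. The next theorem raises each of
these tangents by an amount proportional to the gap.

\begin{theorem}
\label{thm:bsc}
Consider good sequences with $R<\Cp$ on the BSC with $0<p<1/2$.
\begin{itemize}
\item[(i)] $P_e$ decays exponentially if
\begin{equation}
\cW(w)<\sup_{0\leq\eta<1}\big[L_\eta(w)+\kappa_\eta(\Cp-R)\big]
\qquad\text{for all }w\in[\delta,1].
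\label{bsc}
\end{equation}
\item[(ii)] In particular, it does so if
\begin{equation}
\Cp-R>\frac{1+\lambda}2\,\Phi(\lambda).
\label{bsclin}
\end{equation}
\item[(iii)] For every $p$ and every $0\leq\gamma<(1+\lambda)/2$, there is such
a sequence, of nonlinear codes, with $\Cp-R>\gamma\,\Phi(\lambda)$ and with
$P_e$ bounded away from zero.
\end{itemize}
\end{theorem}

\begin{pf}
(i) Suppose that the conclusion fails, apply Lemma~\ref{lem:site}, and fix
$\eta$. Consider the trial law
\[
q(y|x,x',U)=\frac{e^{y(\beta\bar x-\theta)}}{2\cosh(\beta\bar x-\theta)},\qquad
\theta=\ath(\eta m),\qquad\sinh\beta=\sinh\beta_\eta\cosh\theta .
\]
The choice of $\beta$ makes
$\cosh(\beta+\theta)\cosh(\beta-\theta)=\cosh^2\beta_\eta\cosh^2\theta$. Hence,
for $\bar x\in\{0,\pm1\}$,
\[
\ln\cosh(\beta\bar x-\theta)=\ln\cosh\theta+\bar x^2\ln\cosh\beta_\eta
-\phi\,\bar x,\qquad\phi=\ath(\tanh\beta\tanh\theta).
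\]
The variables $\theta,\beta,\phi$ are bounded functions of $U$. By (a),
$\E[\bar xy|U]-\rho$ and $\E[y|U]-\rho m$ tend to zero in mean. It follows that
\begin{equation}
D(P_{y|x,x',U}\|V)\geq\E\ln\frac{q(y|x,x',U)}{V(y|x)}
=L_\eta(w)+\E F+o(1),
\label{trial}
\end{equation}
where $F=\rho(\beta-\beta_\eta)+m(\phi-\rho\theta)-\ln\cosh\theta$.

Since $F$ is even in $m$, take $m\geq0$. For fixed $m$, regard $\beta$, $\phi$
and $F$ as functions of $\theta\geq0$. Differentiation gives
$\beta'=\tanh\beta\tanh\theta$ and $\phi'=\tanh\beta$. Since
$\tanh\beta\geq\tanh\beta_\eta=(\rho+\eta)/(1+\rho\eta)$,
\[
F'=m(\tanh\beta-\rho)-(1-\rho\tanh\beta)\tanh\theta
\geq\frac{1-\rho^2}{1+\rho\eta}\,(\eta m-\tanh\theta).
\]
Integrating from $\theta=0$, where $F=0$, to $\theta=\ath(\eta m)$, we obtain
$F\geq\frac{1-\rho^2}{1+\rho\eta}\,c(\eta m)$.

If $\eta\geq\rho$, then $c(\eta m)\geq c(\rho m)$. If $0<\eta<\rho$, the ratio
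$c(\eta m)/c(\rho m)$ is nonincreasing in $m>0$, because $\ln c(e^a)$ is convex
in $a$ for a power series with nonnegative coefficients. The ratio is then at
least $c(\eta)/c(\rho)$. In all cases $F\geq\kappa_\eta c(\rho m)$. By
(\ref{trial}), (b) and (c), we get
$\cW(w)\geq L_\eta(w)+\kappa_\eta(\Cp-R)$ for every $\eta$. This contradicts
(\ref{bsc}).

(ii) Take $\eta=\rho$. Then $L_\rho(w)=\Cp-\ell_\lambda(w)$ and
$1+\kappa_\rho=2/(1+\lambda)$.

(iii) Fix a small rational $m>0$ and put $R=c(\rho)-c(\rho m)+m^4$. Draw
$\lceil e^{MR}\rceil$ words independently and uniformly from those of
magnetization $m$. Let $\pi_w$ be the law of two spins with means $m$ that
differ with probability $w$, and let $I_w$ be their mutual information. Two of
the words are at distance $wM$ with probability at most $e^{-MI_w+o(M)}$. Since
$I_0=\ln2-c(m)>R$, Markov's inequality and the removal of a vanishing fraction
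of the words give a good sequence with $\cW(w)\leq R-I_w$.

Let $P_a$ be the law of a spin with mean $a$. The Gibbs variational principle
gives
\[
\ell_\lambda(w)-I_w
=\E_{\pi_w}\ln(1+\lambda xx')-D(\pi_w\|P_a\otimes P_a)+2d(m\|a)
\leq\ln(1+\lambda a^2)+2d(m\|a).
\]
With $a=m/(1+\lambda)$ we find
$\Phi(\lambda)\leq\lambda m^2/(1+\lambda)+O(m^4)$, whereas
$\Cp-R=\lambda m^2/2+O(m^4)$. So $\Cp-R>\gamma\Phi(\lambda)$ for small $m$. On
the other hand, by convexity of $c$,
\[
I(X;Y)\leq\sum_i\big[c(\rho)-c(\rho\,\E X_i)\big]\leq M(R-m^4).
\]
Fano's inequality keeps $P_e$ away from zero.
\end{pf}

\section{Steep enumerators -- a factor of two}
\label{sec:steep}

The codes in Theorem~\ref{thm:bsc}(iii) lose capacity through a bias of single
bits, and their $\Phi(\lambda)$ varies slowly with $\lambda$. Parity checks on
$K$ bits instead produce a term proportional to $\lambda^K$, which disappears
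when a little more noise is added. For such steep enumerators one can do better.
In this section the channel is Gaussian or the BSC. We index each family by
$\lambda$, which decreases smoothly and strictly as the noise grows.

\begin{theorem}
\label{thm:steep}
Let $\gamma=1/2$ for the Gaussian channel and $\gamma=2/3$ for the BSC. For
every $0<\epsilon<1/3$ and every compact interval $\Lambda\subset(0,1)$ there is
$h>0$ with the following property. Let $\lambda,\lambda'\in\Lambda$ with
$0<\lambda-\lambda'\leq h$. Then every good sequence with
\begin{equation}
\Cp(\lambda)-R>(\gamma+\epsilon)\,\Phi(\lambda)
+(1-\gamma-\epsilon)\,\Phi(\lambda')
\label{steep}
\end{equation}
has $P_e\to0$ on the channel $\lambda$.
\end{theorem}

The proof compares the two relative entropies
\begin{equation}
G_0=D(P_Y\|\nu^{\otimes M})=M\,\Cp-I(X;Y),\qquad
G_2=D(P_{Y|X,X'}\|Q^{\otimes M}).
\end{equation}
When decoding fails, their sum is at most about $M\Phi$. The linearized
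criterion amounts to discarding $G_2$. We show that, when noise is added to $Y$,
$G_2$ initially falls at least as fast as $G_0$ on the Gaussian channel, and at
least half as fast on the BSC.

\begin{lemma}
\label{lem:sum}
If $\Pr(X=X')\to0$, then $G_0+G_2\leq M\Phi(\lambda)+o(M)$.
\end{lemma}

\begin{pf}
Put $k(X,X')=\prod_i(1+\lambda X_iX_i')$. By Bayes' rule,
\begin{equation}
\frac{P(Y|X,X')}{Q^{\otimes M}(Y|X,X')}
=\frac{k(X,X')}{|\cX|^2P(X,X')}\cdot\frac{\nu^{\otimes M}(Y)}{P(Y)} .
\label{bayes}
\end{equation}
Hence $G_0+G_2=\E\ln[k/(|\cX|^2P(X,X'))]$. Let $\alpha=\Pr(X=X')$, and apply
Jensen's inequality separately on the events $X\neq X'$ and $X=X'$:
\[
G_0+G_2\leq(1-\alpha)\ln\Big[\frac1{|\cX|}\sum_{j\geq1}A_j\,
e^{M\ell_\lambda(j/M)}\Big]+\alpha M\ln2+\ln2 .
\]
The claim follows from (\ref{Phi}).
\end{pf}

\begin{lemma}
\label{lem:sub}
Suppose that $P_e\not\to0$ for a good sequence on the channel $\lambda$, and let
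$\lambda_1<\lambda$. Along a subsequence there are subcodes $\cX'$, with
$|\cX'|/|\cX|$ bounded away from zero, for which $\Pr(X=X')\to0$ on the channel
$\lambda_1$ and on all noisier ones.
\end{lemma}

\begin{pf}
Along a subsequence $P_e\geq a>0$, and then
$\sum_i\E\Var(X_i|Y)=\frac12\E|X-X'|^2\geq2a\delta M$. Let $\hat Y$ be the
output of the channel $\lambda_1$. Let $Z$ be a conditionally independent output
of a BSC with $\E[X_iZ_i]=\xi$. For small fixed $\xi>0$, the pair $(\hat Y,Z)$
can be simulated from $Y$. In the Gaussian case, split $Y$ into two independent
observations and take the sign of the weaker one. For the BSC, the product
$\hat Y_iZ_i$ is independent of the input, and given this product $\hat Y_i$ is
the output of a BSC noisier than the channel $\lambda$. By Pinsker's inequality,
\[
H(X|\hat Y)\geq\sum_iI(X_i;Z_i|\hat Y,Z_1,\dots,Z_{i-1})
\geq\frac{\xi^2}2\sum_i\E\Var(X_i|Y)\geq a'M,\qquad a'=\xi^2a\delta .
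\]

Fix the transmitted word. Then $-\ln P(X|\hat Y)$ is a function of $M$
independent outputs, with bounded differences (BSC) or bounded partial
derivatives (Gaussian). Its variance is $O(M)$, by the Efron--Stein or the
Gaussian Poincar\'e inequality. Its mean is at most $\ln|\cX|\leq M\ln2$, by
Jensen's inequality. Let $\cX'$ consist of the words for which this mean is at
least $a'M/2$. Then $|\cX'|\geq a'|\cX|/2$.

Now let $X$ be uniform on $\cX'$. Its posterior probability within $\cX'$ is
$P(X|\hat Y)/P(\cX'|\hat Y)$. The numerator is at most $e^{-a'M/4}$ with
probability tending to one. The denominator is below $1/M$ with probability at
most $2/(a'M)$. So the mean of this posterior probability, which is $\Pr(X=X')$,
tends to zero. By convexity of the sum of squared posterior probabilities,
further noise cannot increase it.
\end{pf}

We now keep $X$ and $X'$ fixed and add noise to $Y$, obtaining $Y^t$. In the
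Gaussian case we add an independent standard Brownian motion to each coordinate.
For the BSC we flip each coordinate at rate one. Let $V_t,\nu_t,Q_t$ be the
evolved one-site laws, and let $G_0(t),G_2(t)$ be the corresponding relative
entropies of $Y^t$. Under this evolution, the relative entropy between one-site
laws $f$ and $g$ decreases at the rate
\begin{equation}
\cJ(f\|g)=\frac12\int f\,\big[(\ln f/g)'\big]^2dy\quad\text{(Gaussian)},\qquad
\cJ(f\|g)=\sum_{y=\pm1}f(y)\,
\psi\Big(\frac{f(-y)}{f(y)},\frac{g(-y)}{g(y)}\Big)\quad\text{(BSC)},
\label{J}
\end{equation}
where $\psi(a,b)=a\ln(a/b)-a+b$. In both cases $\cJ$ is convex in $f$. For $M$
sites and a product reference law, the rate is the sum over $i$ of the expected
value of $\cJ$ for the law of site $i$ given the others. In the Gaussian case
this is de Bruijn's identity. It applies because, by (\ref{bayes}), all the
densities are Gaussian densities multiplied by smooth log-Lipschitz functions.

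Let $\sfp$ be the law of $(x,x',y)=(X_i,X_i',Y_i^t)$ given $(Y^t_j)_{j\neq i}$.
It is symmetric in $x$ and $x'$, and $\sfp(y|x)=V_t(y|x)$. Put
\[
\cJ_0=\cJ(\sfp_y\|\nu_t),\qquad
\cJ_2=\sum_{x,x'}\sfp(x,x')\,
\cJ\big(\sfp(\cdot|x,x')\,\big\|\,Q_t(\cdot|x,x')\big).
\]
Using convexity to drop the conditioning on the inputs at other sites, we obtain
\begin{equation}
-\frac{dG_0}{dt}=\sum_i\E\cJ_0,\qquad-\frac{dG_2}{dt}\geq\sum_i\E\cJ_2 .
\label{rates}
\end{equation}

\begin{lemma}
\label{lem:rate}
For $0<t\leq1$ one has $\cJ_2\geq(\kappa-B\sqrt t)\,\cJ_0$, where $\kappa=1$ for
the Gaussian channel and $\kappa=1/2$ for the BSC. The constant $B$ does not
depend on the code, and it is uniform for $\lambda$ in a compact subset of
$(0,1)$.
\end{lemma}

\begin{pf}[Proof for the Gaussian channel]
All implied constants have the stated uniformity. Let $v_t=v+t$. By (\ref{Q}),
$Q(y|x,x')\propto e^{-y^2/2v}g(y)$ with $g(y)=e^{2\bar xy/v}/\cosh(y/v)$. Hence
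\[
Q_t(y|x,x')\propto e^{-y^2/2v_t}\,\E g(\xi),\qquad
\xi=\frac{vy}{v_t}+\sqrt{\frac{tv}{v_t}}\,Z,
\]
with $Z$ standard normal. Differentiating,
\begin{equation}
v_t\,(\ln Q_t)'=2\bar x-y-\tanh(y/v_t)-\varepsilon(\bar x,y),\qquad
\varepsilon=\frac{\E[g(\xi)\tanh(\xi/v)]}{\E g(\xi)}-\tanh(y/v_t).
\label{scoreQ}
\end{equation}
Since $|\xi/v-y/v_t|\leq\sqrt t\,|Z|/v$ and $|(\ln g)'|\leq3/v$, we have
$\sup|\varepsilon|=O(\sqrt t)$.

Define the relative scores $S_2=\partial_y\ln[\sfp(y|x,x')/Q_t(y|x,x')]$ and
$S_0=\partial_y\ln[\sfp(y)/\nu_t(y)]$, so that $2\cJ_2=\E_\sfp S_2^2$ and
$2\cJ_0=\E_\sfp S_0^2$. Let $\hat x=\E_\sfp[x|y]=\E_\sfp[\bar x|y]$. Because
$\sfp(y|x)$ is Gaussian,
\[
\E_\sfp[\partial_y\ln\sfp(y|x,x')\,|\,y]=\partial_y\ln\sfp(y)
=\frac{\hat x-y}{v_t},\qquad S_0=\frac{\hat x-\tanh(y/v_t)}{v_t}.
\]
With (\ref{scoreQ}) this gives the main identity,
\begin{equation}
\E_\sfp[S_2|y]=-S_0+\frac1{v_t}\,\E_\sfp[\varepsilon|y].
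\label{main}
\end{equation}

It remains to show that the last term is small relative to $S_2$. The derivation
of (\ref{main}) also applies to the law $\sfq=\frac14(1+\lambda xx')Q_t(y|x,x')$,
for which both scores vanish. Hence $\E_\sfq[\varepsilon|y]=0$. By Pinsker's
inequality and the chain rule,
\begin{equation}
\E_\sfp\big(\E_\sfp[\varepsilon|y]\big)^2\leq O(t)\,D(\sfp\|\sfq).
\label{eps}
\end{equation}

We claim that $D(\sfp\|\sfq)=O(\cJ_2)$. The function $g$ is log-concave, so
$\E g(\xi)$ is log-concave in $y$, and $(\ln Q_t)''\leq-1/v_t$. A density with
this property satisfies $D(f\|Q_t)\leq v_t\cJ(f\|Q_t)$ for every $f$, and the
means of $f$ and $Q_t$ differ by at most $\sqrt{2v_tD(f\|Q_t)}$. These are the
Bakry--\'Emery logarithmic Sobolev inequality and the transport inequality that
it implies~\cite{BGL}. In particular,
\[
H:=D(\sfp_{y|x,x'}\|Q_t)\leq v_t\cJ_2 .
\]
By symmetry the mean of $Q_t(\cdot|x,x')$ is $b\bar x$. From
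$\E_\sfq[\bar xy]=1$ and $\E_\sfq\bar x^2=(1+\lambda)/2$ we get
$b=2/(1+\lambda)>1$. Put $u=\E_\sfp[y|x,x']-b\bar x$, so that
$\E_\sfp u^2\leq2v_tH$. Since $\E_\sfp y=\E_\sfp\bar x$ and
$\E_\sfp[\bar xy]=1$,
\[
\E_\sfp u=(1-b)\,\E_\sfp\bar x,\qquad
\E_\sfp[\bar xu]=1-b\,\E_\sfp\bar x^2 .
\]
Thus the first two moments of $\bar x$ under $\sfp$ and $\sfq$ differ by
$O(\sqrt H)$. A symmetric law of $(x,x')$ is an affine function of these
moments, and $\sfq(x,x')\geq(1-\lambda)/4$. Bounding relative entropy by
$\chi^2$ gives $D(\sfp_{x,x'}\|\sfq_{x,x'})=O(H)$. Adding $H$ proves the claim.

Finally, (\ref{main}) and (\ref{eps}) give
$\sqrt{\cJ_0}\leq(1+O(\sqrt t))\sqrt{\cJ_2}$.
\end{pf}

\begin{pf}[Proof for the BSC]
We first remove the added noise at site $i$. For laws with means $u$ and $b$,
formula (\ref{J}) is twice the Bregman divergence of the function $u\ath u$.
That is,
\[
\cJ=4(u-b)^2\int_0^1\frac{(1-a)\,da}{[1-(b+a(u-b))^2]^2}.
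\]
The evolution multiplies both means by $e^{-2t}$. This never increases $\cJ$. If
the means are bounded away from $\pm1$, it multiplies $\cJ$ by at least
$1-O(t)$. By (\ref{bayes}), the mean of $Y_i$ given $X$, $X'$ and the other
outputs is at most $\tanh(3\ath\rho)$ in absolute value, and averaging preserves
this bound. It therefore suffices to prove $\cJ_2\geq\cJ_0/2$ when $\sfp$ is the
law of $(X_i,X_i',Y_i)$ given $(Y_j^t)_{j\neq i}$ and the reference laws are $Q$
and $\nu$.

Put $\omega(x,y)=V(-y|x)/V(y|x)$ and $r(y)=\sfp(-y)/\sfp(y)$. Then
\[
\cJ_2=\E_\sfp\,\psi\Big(\frac{\sfp(x,x',-y)}{\sfp(x,x',y)},\
\omega(x,y)\,\omega(x',y)\Big).
\]
Given $y$, both the first argument and $\omega(x,y)$ have mean $r(y)$. The
replicas are independent and identically distributed given $(Y,Y^t)$, so the
second argument has conditional mean at least $r(y)^2$. Choose the value of $y$
for which $r=r(y)\geq1$. The function $\psi(a,b)$ is nonnegative, jointly convex
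and increasing in $b$ for $b\geq a$. Hence
\[
\cJ_2\geq\sfp(y)\,\psi(r,r^2)=\sfp(y)\,(r^2-r-r\ln r),\qquad
\cJ_0=\sfp(y)\,(r-1)\ln r .
\]
The required inequality is $r(r-1)\geq\frac12(3r-1)\ln r$. It follows from
$\ln r\leq(r-1)/\sqrt r$ and $r^{3/2}\geq(3r-1)/2$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:steep}]
Note that $\gamma=1/(1+\kappa)$, and define $\kappa'\in(0,\kappa)$ by
$\gamma+\epsilon=1/(1+\kappa')$. Choose $h$ so small that, within $\Lambda$,
lowering $\lambda$ by at most $h$ takes a time $t\leq1$ with
$\kappa-B\sqrt t\geq\kappa'$.

Suppose that $P_e\not\to0$. Take $\lambda_1\in(\lambda',\lambda)$ and pass to
the subcodes of Lemma~\ref{lem:sub}. They have rate $R$ and enumerator at most
$\cW$. Start the evolution from the channel $\lambda_1$, and let $t$ be the time
at which it reaches $\lambda'$. By (\ref{rates}), Lemma~\ref{lem:rate} and
$G_2(t)\geq0$,
\[
G_2(0)\geq\kappa'\,[G_0(0)-G_0(t)].
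\]
Lemma~\ref{lem:sum} at $\lambda_1$ gives
$G_0(0)+G_2(0)\leq M\Phi(\lambda_1)+o(M)$. The same lemma at $\lambda'$, with a
new replica drawn given $Y^t$, gives $G_0(t)\leq M\Phi(\lambda')+o(M)$. Also
$G_0(0)\geq M\,\Cp(\lambda_1)-\ln|\cX|$. Therefore
\[
(1+\kappa')\,[\Cp(\lambda_1)-R]\leq\Phi(\lambda_1)+\kappa'\,\Phi(\lambda').
\]
Letting $\lambda_1\uparrow\lambda$ contradicts (\ref{steep}).
\end{pf}

\section{Critical noise levels -- Gallager-type enumerators}
\label{sec:results}

The regular Gallager ensemble has $K$ bits per check and $C$ checks per bit. Its
design rate is $R=(1-C/K)\ln2$. The exponent of its average weight distribution
is $\cW_{K,C}(w)=R-c(1-2w)+\Delta_{K,C}(w)$, where~\cite{gallager,LS}
\begin{equation}
\Delta_{K,C}(w)=\frac CK\,\inf_{|z|<1}\big[\ln(1+z^K)+K\,d(1-2w\|z)\big]
\leq\frac CK\,|1-2w|^K .
\label{gal}
\end{equation}
Fix the ratio $C/K\in(0,1)$, and fix $\delta\in(0,1/2)$ below the
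Gilbert--Varshamov distance, that is, with $c(1-2\delta)>R$. For large $K$, a
code from the ensemble has minimum distance at least $\delta M$ with probability
tending to one~\cite{gallager}.

Let $\overline\cW$ equal $\min\{\cW_{K,C},R\}$ on $[\delta,1]$ and $-\infty$ on
$[0,\delta)$. Let $\cG_K$ be the class of \emph{all} code sequences, linear or
not, with rate $R$, minimum distance at least $\delta M$ and
$\cW\leq\overline\cW$. Within a family of channels, let $\Gamma_K$ be the
infimum of the gaps at which every member of $\cG_K$ has $P_e\to0$. This is the
best guarantee that any argument can draw from these data. Let
$\Gamma_K^{\rm IT}$ be the infimum of the positive gaps at which $\overline\cW$
satisfies the typical pairs criterion (\ref{TP}). Finally, let $\lambda_*$ be
Shannon's limit, $\Cp(\lambda_*)=R$, and put
\begin{equation}
g_K=\frac CK\,\lambda_*^K .
\end{equation}

\begin{theorem}
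\label{thm:gallager}
Let $K\to\infty$ with $C/K$ and $\delta$ fixed as above. On both the Gaussian
channel and the BSC, $\Gamma_K^{\rm IT}=(1+o(1))\,g_K$. On the Gaussian channel
\begin{equation}
\Gamma_K=\Big(\frac12+o(1)\Big)g_K ,
\end{equation}
and on the BSC
\begin{equation}
\frac12\,g_K\leq\Gamma_K\leq
\Big(\min\Big\{\frac23,\frac{1+\lambda_*}2\Big\}+o(1)\Big)g_K .
\end{equation}
For large $K$, typical Gallager codes belong to $\cG_K$ and need a gap of at
least $g_K/2$ on either channel.
\end{theorem}

\begin{pf}
A gap of order $g_K$ corresponds to $\lambda=\lambda_*+O(g_K)$, and then
$\lambda^K=(1+o(1))\lambda_*^K$.

\emph{The size of $\Phi$.} Insert $\overline\cW$ in (\ref{Phi}). For $w\geq1/2$
the bracket is at most $\frac12\ln(1-\lambda^2)<0$. For
$q=1-2w\in[0,1-2\delta]$ it is at most $(C/K)q^K-(q-\lambda)^2/2$. For large $K$
this is negative unless $q\leq\lambda+K^{-2}$. Hence, uniformly for $\lambda$ in
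compact subsets of $(0,1)$,
\begin{equation}
\Phi(\lambda)\leq(1+o(1))\,\frac CK\,\lambda^K .
\label{PhiK}
\end{equation}

\emph{Typical pairs.} By (\ref{lin}) and (\ref{PhiK}),
$\Gamma_K^{\rm IT}\leq(1+o(1))g_K$. For the reverse inequality, note that
$0\leq\cK(w_\lambda)=\Cp-c(\lambda)$. So $w_\lambda>\delta$ for $\lambda$ near
$\lambda_*$, and $\overline\cW(w_\lambda)=\cW_{K,C}(w_\lambda)$ for large $K$.
At $w=w_\lambda$, the bracket in (\ref{gal}) is at least $(1-o(1))\lambda^K$ for
$z\geq\lambda-K^{-2}$, and at least $K^{-3}/2$ for $0\leq z<\lambda-K^{-2}$. For
$z<0$ it is at least $(K-2)\lambda^2/2-\ln2$, because
$\ln(1+z)+2d(\lambda\|z)\geq-\ln2$. Thus
$\Delta_{K,C}(w_\lambda)\geq(1-o(1))(C/K)\lambda^K$, and the second implication
in (\ref{lin}) gives the lower bound.

\emph{Upper bounds on $\Gamma_K$.} Apply Theorem~\ref{thm:steep} at the gap
$(\gamma+2\epsilon)g_K$, with $\Lambda$ a fixed neighbourhood of $\lambda_*$ and
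$\lambda'=\lambda-h$. Here $h$ is small and does not depend on $K$, so
(\ref{PhiK}) gives $\Phi(\lambda')\leq o(g_K)$. For large $K$, condition
(\ref{steep}) then holds for every member of $\cG_K$. Now let $\epsilon\to0$.
The other bound for the BSC follows from (\ref{bsclin}) and (\ref{PhiK}).

\emph{Gallager codes belong to $\cG_K$.} By Markov's inequality, typical codes
from the ensemble have $\cW\leq\cW_{K,C}$. For large $K$, (\ref{gal}) and
$c(q)\geq q^2/2$ give $\cW_{K,C}\leq R$ on $[\delta,1-\delta/2]$, and at most
one codeword has a larger weight. So the rate is $R$, and there are
$(C/K)M-o(M)$ linearly independent checks.

\emph{Lower bound on $\Gamma_K$.} This is the argument of
Gallager~\cite{gallager}, in the form given by Wiechman and Sason~\cite{WS}.
Condition on all the $|Y_i|$, whose joint law is the same under $P_Y$ and
$\nu^{\otimes M}$. For each independent check, consider the product of the signs
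of its outputs. Under $\nu^{\otimes M}$ these products are independent and
unbiased. Under $P_Y$ each has mean $\prod|\tau(Y_i)|$, taken over the check.
Relative entropy with respect to a product law is superadditive, and
$c(u)\geq u^2/2$. Hence $G_0\geq(C/K)M\lambda^K/2-o(M)$. If $P_e\to0$, Fano's
inequality gives $G_0=M(\Cp-R)+o(M)$. Then $\lambda\geq\lambda_*$, and the gap
is at least $g_K/2$.
\end{pf}

On the Gaussian channel, then, Gallager codes are to leading order the worst
codes with their weight enumerator. Their critical noise level can be recovered
to that order from the enumerator, without reference to the graph.

For small degrees one can evaluate (\ref{bsc}) directly, with $\cW=\cW_{K,C}$
above the typical minimum distance. Table~\ref{tab} shows the result for the
four ensembles considered in~\cite{MSK}. These entries are numerical evaluations
and are not used in any proof. For $(K,C)=(6,3)$ and $p=0.094$, for example, the
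two sides of (\ref{bsc}) come closest near $w=0.126$, where they differ by about
$3\times10^{-4}$. The new values apply to every good sequence with the given
rate and enumerator, whereas the SP values refer to the random Gallager
ensemble.

\begin{table}[h]
\begin{tabular}{|c|c|c|c|c|}
\hline
$(K,C)$ & $(6,3)$ & $(5,3)$ & $(6,4)$ & $(4,3)$\\
\hline
Rate in bits & $1/2$ & $2/5$ & $1/3$ & $1/4$\\
\hline
Typical pairs~\cite{aji} & 0.0915 & 0.129 & 0.170 & 0.205\\
\hline
Theorem~\ref{thm:bsc}(i) & 0.094 & 0.133 & 0.171 & 0.207\\
\hline
Magnetization enumerator~\cite{MSK} & 0.0998 & 0.1365 & 0.1725 & 0.2095\\
\hline
Shannon's limit & 0.1100 & 0.1461 & 0.1740 & 0.2145\\
\hline
\end{tabular}
\caption{Estimates of the critical flip probability on the BSC. The values from
typical pairs and from Theorem~\ref{thm:bsc} are lower bounds, rounded down.}
\label{tab}
\end{table}

\section{Conclusions}

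For binary codes of positive rate and linear minimum distance, the weight
enumerator says more about the critical noise level than the expected number of
competing codewords does. On every binary-input symmetric memoryless channel,
decoding remains reliable beyond the level at which $\cW$ touches $\cK$, unless
that level is Shannon's limit. The observation in~\cite{MSK,KNM} that the
quenched values exceed the IT values is thus an instance of a general fact about
codes. On the BSC the linearized criterion improves by the factor
$(1+\lambda)/2$, which is optimal over all good sequences. On the Gaussian
channel, for Gallager-type enumerators of large degree, the optimal factor is
$1/2$.

We have not proved the factor $1/2$ for the BSC, although Table~\ref{tab}
suggests it. The loss occurs in Lemma~\ref{lem:rate}, where only one of the two
output values is used. The factor cannot be $1/2$ on all channels: on the
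erasure channel, the last step in the proof of Theorem~\ref{thm:gallager} gives
$\ln2$ in its place. We also do not know whether $(1+\lambda)/2$ can be lowered
for linear codes, since the examples in Theorem~\ref{thm:bsc}(iii) are
nonlinear, nor what the best guarantee is at a fixed degree $K$.

\end{document}
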